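\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title[Frequency response of monotone pH systems]{Frequency response of monotone port-Hamiltonian systems: Sharp worst-case decay rates and control-by-interconnection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove a frequency-domain decay estimate for arbitrary maximally monotone port-Hamiltonian systems with an equilibrium in a Hilbert space. It uses only the first harmonic of the response to sinusoidal forcing of the state equation, and it needs no compactness, coercivity or differentiability. If small forcing of amplitude $a$ and frequency at most $R$ produces a response of size $O((R^\alpha a)^\gamma)$ with $1/3<\gamma\le1$, then strong solutions are $O(t^{-\beta})$ with $\beta=(3\gamma-1)/(4\alpha\gamma+5-3\gamma)$. This exponent is optimal over the class of such systems, and for $\gamma=1/3$ solutions need not converge. The case $\gamma=1$ is a nonlinear Borichev--Tomilov theorem, in which $1/(2\alpha+1)$ replaces the linear exponent $1/\alpha$. As an application, we obtain global algebraic decay for non-coercive infinite-dimensional plants coupled to primal-dual optimizer dynamics, provided that the plant with collocated damping satisfies such a response bound.
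\end{abstract}
\maketitle

\section{Introduction}
\noindent A port-Hamiltonian (pH) system is called \emph{monotone} if its internal dynamics are generated by a monotone operator. Such systems were studied in finite dimensions by Camlibel and van der Schaft \cite{CS} and in Hilbert spaces by Gernandt and Schaller \cite{GS}. The class contains nonlinearly damped wave equations as well as primal-dual gradient methods, and it is closed under power-preserving coupling. In \cite{GS}, these facts are used to design a suboptimal predictive controller: the primal-dual dynamics of a continuous-time optimal control problem, the \emph{optimizer dynamics}, is interconnected with the plant.

The main difficulty for this class is the proof of convergence. LaSalle's principle requires precompact trajectories \cite{DS} and gives no rate. The argument in \cite{GS} avoids compactness by means of an exponentially stable linearization. It is applied to a coercive plant, which is stable even without control, and relaxing this assumption is posed there as an open problem. Finite-dimensional loops are treated in \cite{Pham}, and stabilization under an observability assumption in \cite{GPS}. The optimizer alone is studied further in \cite{vdS,IvdS}. However, a conservative infinite-dimensional plant with finitely many bounded ports cannot be stabilized exponentially. One therefore needs a theory of slower, non-uniform decay.

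For \emph{linear} contraction semigroups $e^{-tL}$ on Hilbert spaces, this theory is formulated in the frequency domain. Boundedness of $(i\omega+L)^{-1}$ for $\omega\in\R$ is equivalent to exponential stability (Gearhart--Pr\"uss \cite{Ge,Pr}). Its mere existence is equivalent to uniform decay for initial values bounded in the graph norm (Batty--Duyckaerts \cite{BD}). Growth of order $|\omega|^\alpha$ corresponds to decay of order $t^{-1/\alpha}$ (Borichev--Tomilov \cite{BT}).

Most nonlinear results concern a linear system with nonlinear damping or feedback, see, e.g., \cite{LT,AA,HP}. Closest to our subject is the work of Paunonen and Seifert \cite{PS} on $\dot x=Ax-B\phi(B^*x)$. They derive polynomial rates from an observability estimate and recover the linear rate if $\phi$ is sufficiently close to a linear map. For monotone operators, Cavalcanti, Domingos Cavalcanti and Mu\~noz Rivera \cite{CCM} propose a criterion based on the real resolvent, as the imaginary axis has no direct nonlinear meaning. Nonlinear frequency responses are familiar in control engineering, from describing functions \cite{GV} to \cite{PWN,MS}. We are not aware of a theorem that turns them into decay rates for general monotone systems in infinite dimensions.

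This work makes three contributions. First, we provide such a theorem. Let $M$ be any maximally monotone operator with $0\in M(0)$. Suppose that every sinusoidal forcing of amplitude at most $a$ and frequency in $[0,R]$ produces a periodic response whose first harmonic is at most $b$, where $a\le Rb$. We show that all strong solutions of $\dot x\in-M(x)$ satisfy
\[
\|x(t)\|^2\le C_0\Big(\frac{Rb^3}{a}+\frac{\|\dot x(0+)\|^2}{R^2}\Big)\qquad\text{for } t\ge C_0\frac{\|x(0)\|^2}{ab},
\]
with a universal constant $C_0$. Thus a test at one small amplitude controls solutions of every size. Nonlinear versions of the Batty--Duyckaerts and Borichev--Tomilov theorems follow.

Second, we prove that the resulting exponents are optimal in the worst case, already for skew-adjoint operators perturbed by a Lipschitz continuous gradient. In particular, a linear response bound that is uniform in the frequency gives the rate $1/t$ and no better, so the Gearhart--Pr\"uss theorem fails. Moreover, $1/3$ is the critical H\"older exponent of the response with respect to the amplitude.

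Third, we return to the closed loop of \cite{GS}. We replace coercivity by a frequency-domain condition on the plant with collocated damping and obtain explicit global rates. The plant may be nonlinear, infinite-dimensional and undamped.

Our main tool is the convex function of Fitzpatrick \cite{Fi}. It allows us to average trajectories with nonnegative weights, which is a partial substitute for superposition. The underlying idea, that contractions act almost affinely on almost isometric orbits, comes from \cite{DS} and from nonlinear ergodic theory \cite{Ba}.

Section~\ref{sec:response} introduces the frequency response. Section~\ref{sec:decay} contains the decay estimates, and Section~\ref{sec:optimal} shows their optimality. The coupled optimizer-plant dynamics is treated in Section~\ref{sec:cbi}.

\medskip
\noindent\textbf{Notation and preliminaries.}
Throughout, $X$ is a real Hilbert space. On its complexification $X_\C$, the symbol $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product. Operators may be set-valued and are identified with their graphs. For a maximally monotone (m-accretive) operator $M$ and $x\in D(M)$, we put
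\[
|M(x)|:=\min\{\|v\|\,:\,v\in M(x)\},\qquad \|x\|_M:=\|x\|+|M(x)|.
\]
We use the following facts from \cite[Chapters II and III]{Br}. The sum of $M$ and an everywhere defined Lipschitz monotone map is maximally monotone. The inclusion $\dot x\in-M(x)$ generates a contraction semigroup $S(t)$ on $\overline{D(M)}$. If $x^0\in D(M)$, then $x(t)=S(t)x^0$ is a strong solution with values in $D(M)$, and $|M(x(t))|$ is non-increasing and equals $\|\dot x(t)\|$ almost everywhere. With locally integrable forcing there is a unique weak solution for each initial value in $\overline{D(M)}$, and Lipschitz weak solutions are strong.

If $f$ has period $2\pi/\omega$, then $\av f$ is its mean over one period. We write $f_0:=\av f$, and $f_1:=2\av(e^{-i\omega t}f)$ is its \emph{first harmonic}. For $z\in X_\C$,
\begin{equation}\label{eq:fourier}
\av\langle\re(e^{i\omega t}z),f\rangle=\tfrac12\langle z,f_1\rangle,\qquad \|f_0\|^2+\tfrac12\|f_1\|^2\le\av\|f\|^2 .
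\end{equation}
For $\omega=0$, periodic means constant, and we set $f_0=f_1=f$.

\section{Frequency response of monotone pH systems}\label{sec:response}
\noindent In this section, we define the nonlinear counterpart of the resolvent norm and relate it to averages of trajectories. Consider a maximally monotone pH system $\dot x\in-M(x)+Bu$, $y=B^*x$, with a constant input $\overline u$ and a corresponding steady state $\overline x$. Replacing $M$ by $M(\overline x+\cdot)-B\overline u$ leads to
\begin{equation}\label{eq:free}
\dot x(t)\in-M(x(t)),\qquad 0\in M(0).
\end{equation}
From now on, $M$ is maximally monotone with $0\in M(0)$. Hence $\langle x,v\rangle\ge0$ for $(x,v)\in M$, and the norm of each solution is non-increasing.

For $\omega>0$, $\eps>0$ and $g\in X_\C$, consider
\begin{equation}\label{eq:forced}
\dot p(t)+\eps p(t)+q(t)=\re(e^{i\omega t}g),\qquad q(t)\in M(p(t)).
\end{equation}
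The period map is a strict contraction of $\overline{D(M)}$, so there is a unique weak solution $p$ of period $2\pi/\omega$. Comparison with its time shifts shows that $p$ has Lipschitz constant at most $\omega\|g\|/\eps$. It is therefore a strong solution, and we call it the \emph{response} to $g$. It satisfies
\begin{equation}\label{eq:balance}
q_0=-\eps p_0,\qquad q_1=g-(\eps+i\omega)p_1,\qquad \av\langle p,q\rangle+\eps\av\|p\|^2=\tfrac12\langle g,p_1\rangle .
\end{equation}
For $\omega=0$ we take $g\in X$ and $p=(\eps I+M)^{-1}g$. Then $q=g-\eps p$, and the power balance in \eqref{eq:balance} holds without the factor $\frac12$.

\begin{defn}[Frequency response]\label{def:gain}
For $\omega\ge0$ and $R,a>0$, we set
\[
\Gamma(\omega,a):=\sup_{\|g\|\le a}\ \liminf_{\eps\downarrow0}\|p_1\|\in[0,\infty],\qquad G(R,a):=\sup_{0\le\omega\le R}\Gamma(\omega,a).
\]
For $\alpha\ge0$ and $0<\gamma\le1$, the operator $M$ is \emph{of type $(\alpha,\gamma)$} if there are $K\ge1$ and $a_*>0$ such that
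\[
G(R,a)\le K(R^\alpha a)^\gamma\qquad\text{whenever } R\ge1 \text{ and } R^\alpha a\le a_* .
\]
\end{defn}

\noindent If $M$ is linear and $i\omega+M$ is invertible, then $\Gamma(\omega,a)=a\|(i\omega+M)^{-1}\|$. As in the linear theory, the forcing acts on the whole state space.

\medskip
\noindent\textbf{Averaged trajectories.} The \emph{Fitzpatrick function} of $M$ is the convex function
\[
F_M(z,w):=\sup_{(h,l)\in M}\big(\langle z,l\rangle+\langle h,w\rangle-\langle h,l\rangle\big).
\]

\begin{lem}\label{lem:jensen}
Let $x,v$ be bounded measurable functions on an interval with $(x(s),v(s))\in M$ almost everywhere. If $k\ge0$ and $\int k\le1$, then
\[
F_M\Big(\int kx,\int kv\Big)\le\int k\,\langle x,v\rangle .
\]
\end{lem}
\begin{proof}
For $(h,l)\in M$, monotonicity gives $\langle x,l\rangle+\langle h,v\rangle-\langle h,l\rangle\le\langle x,v\rangle$. Integrate against $k$ and use $\langle h,l\rangle\ge0$.
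\end{proof}

\noindent Since the weights must be nonnegative, a harmonic can be extracted only together with the mean. This leads to the following notion.

\begin{defn}[Ellipse]
An \emph{$\omega$-ellipse with loss $d$} is a pair of curves
\[
z(t)=z_0+\re(e^{i\omega t}z_1),\qquad w(t)=w_0+\re(e^{i\omega t}w_1),
\]
with $z_0,w_0\in X$ and $z_1,w_1\in X_\C$, such that $F_M(z(t),w(t))\le d$ for all $t$. For $\omega=0$, the terms $z_1,w_1$ are omitted. Its \emph{size} and its \emph{defect} are
\[
Z:=\|z_0\|+\|z_1\|,\qquad E:=\|w_0\|+\|w_1+i\omega z_1\|.
\]
\end{defn}

\noindent Every ellipse satisfies
\begin{equation}\label{eq:ellipse}
\|z(t)\|\le Z,\qquad \|\dot z(t)+w(t)\|\le E,\qquad \av\|z\|^2=\|z_0\|^2+\tfrac12\|z_1\|^2\ge\tfrac13Z^2 .
\end{equation}
The next lemma shows that the frequency response measures how large an ellipse with small loss and defect can be.

\begin{lem}\label{lem:key}
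Let $\omega\ge0$ and $a>0$.
\begin{itemize}
\item[\rm(a)] If $\Gamma(0,a)\le b$ and $\Gamma(\omega,a)\le b$, then every $\omega$-ellipse satisfies
\[
aZ\le3d+2ab+4bE .
\]
\item[\rm(b)] If $\Gamma(\omega,a)>2\zeta>0$, then there is an $\omega$-ellipse with size $\zeta$, loss $2a\zeta$ and defect at most $a$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We first show, for $z,w\in X$, that
\begin{equation}\label{eq:static}
a\|z\|\le F_M(z,w)+b(a+\|w\|).
\end{equation}
As $F_M\ge0$, we may assume $z\neq0$. Let $g=az/\|z\|$ and $p=(\eps I+M)^{-1}g$. Inserting $(p,g-\eps p)\in M$ into the definition of $F_M$ gives
\[
F_M(z,w)\ge a\|z\|-\|p\|\big(\eps\|z\|+\|w\|+a\big).
\]
Now \eqref{eq:static} follows along a sequence $\eps\downarrow0$ with $\lim\|p\|\le b$. For an ellipse, convexity yields $F_M(z_0,w_0)\le d$, so
\begin{equation}\label{eq:z0}
a\|z_0\|\le d+ab+b\|w_0\| .
\end{equation}
It remains to treat $\omega>0$ and $z_1\ne0$. Let $p$ be the response to $g=az_1/\|z_1\|$, and let $\eps\downarrow0$ along a sequence with $\lim\|p_1\|\le b$. By \eqref{eq:balance} we have $\eps\|p_0\|^2\le\frac12a\|p_1\|$, and thus $\eps p_0\to0$. Lemma~\ref{lem:jensen} gives $F_M(p_0,-\eps p_0)\le\frac12a\|p_1\|$, so that $\limsup\|p_0\|\le\frac32b$ by \eqref{eq:static}. Finally, \eqref{eq:fourier} and \eqref{eq:balance} imply
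\begin{align*}
d&\ge\av\big(\langle z,q\rangle+\langle p,w\rangle-\langle p,q\rangle\big)\\
&\ge\langle p_0,w_0-\eps z_0\rangle+\tfrac12a\|z_1\|+\tfrac12\langle p_1,w_1+i\omega z_1-\eps z_1\rangle-\tfrac12a\|p_1\| .
\end{align*}
In the limit, $a\|z_1\|\le2d+ab+3b\|w_0\|+b\|w_1+i\omega z_1\|$. Adding \eqref{eq:z0} proves (a).

(b) Choose $g$ with $\|g\|\le a$ and $\eps\le a/(2\zeta)$ such that $\|p_1\|>2\zeta$. If $\omega>0$, we average $(p(s),q(s))$ over one period with the weight $\vartheta(1+\cos\omega(t-s))$, where $0<\vartheta\le1$. By Lemma~\ref{lem:jensen} and \eqref{eq:balance}, this gives an ellipse with
\begin{equation}\label{eq:filter}
(z_0,z_1,w_0,w_1)=\vartheta\big(p_0,\tfrac12p_1,q_0,\tfrac12q_1\big),
\end{equation}
loss $\vartheta a\|p_1\|\le2aZ$ and defect at most $\frac12a+\eps Z$. We choose $\vartheta$ such that $Z=\zeta$. If $\omega=0$, we take $(z_0,w_0)=\vartheta(p,q)$ with $\vartheta=\zeta/\|p\|$. Here $\|q\|\le\|g\|$ because $\langle p,q\rangle\ge0$, which bounds both the loss and the defect.
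\end{proof}

\noindent\textbf{Linearization.} The frequency response does not presuppose a derivative. If one is available, it can be used as follows. We need an approximation only in the graph norm, so that superposition operators are admissible.

\begin{prop}\label{prop:linear}
Let $L$ be a linear m-accretive operator and $R,K\ge1$, and assume that $\|(i\omega+L)^{-1}\|\le K$ for $0\le\omega\le R$. Let $a>0$ be such that
\[
\dist(Lh,M(h))\le a\qquad\text{for all } h\in D(L)\text{ with }\|h\|_L\le36RKa .
\]
Then $G(R,a)\le336Ka$.
\end{prop}
\begin{proof}
Let $\omega\le R$ and $\Gamma(\omega,a)>2\zeta>0$, and take the ellipse from Lemma~\ref{lem:key}(b). Set $\mu=12a/\zeta$ and
\[
h(t)=\mu L^{-1}z_0+\mu\re\big(e^{i\omega t}(i\omega+L)^{-1}z_1\big).
\]
Then $\dot h+Lh=\mu z$, $\|h\|\le12Ka$ and $\|h\|_L\le36RKa$. By the definition of $F_M$,
\[
2a\zeta\ge\langle z-h,Lh\rangle+\langle h,w\rangle-a(\zeta+12Ka)
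\]
for all $t$. We take the mean, integrate by parts and use \eqref{eq:ellipse} to find
\[
2a\zeta\ge\mu\av\|z\|^2+\av\langle h,\dot z+w-\mu z\rangle-a(\zeta+12Ka)\ge3a\zeta-168Ka^2 .
\]
Hence $\zeta\le168Ka$.
\end{proof}

\section{Decay rates from the frequency response}\label{sec:decay}
\noindent We now prove the main estimate and then derive decay rates and a characterization of stability from it.

\begin{thm}\label{thm:main}
There is a universal constant $C_0\ge1$ with the following property. Let $M$ be maximally monotone with $0\in M(0)$, and let $R,a,b>0$ satisfy $G(R,a)\le b$ and $a\le Rb$. Then, for all $x^0\in D(M)$,
\begin{equation}\label{eq:main}
\|S(t)x^0\|^2\le C_0\Big(\frac{Rb^3}{a}+\frac{|M(x^0)|^2}{R^2}\Big)\qquad\text{for all } t\ge C_0\frac{\|x^0\|^2}{ab}.
\end{equation}
\end{thm}

\noindent The quantities in \eqref{eq:main} have a simple meaning. The interval $[0,R]$ consists of $Rb/a$ bands of width $a/b$, each of which may hold the energy $b^2$. Frequencies above $R$ account for the second term. As long as the energy exceeds this level, it is dissipated with an average power of order at least $ab$.

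\begin{proof}
Fix a real Schwartz function $\psi$ whose Fourier transform equals $i\xi$ for $|\xi|\le1$. We set
\[
\eta:=\min\Big\{\frac1{16\|\psi\|_{L^1}},\frac1{1792}\Big\},\qquad \delta:=\frac{\eta a}{b}\le\eta R,\qquad \Phi:=\frac{Rb^3}{a}+\frac{|M(x^0)|^2}{R^2}\ge b^2 .
\]
Let $\chi(t)=\frac{\delta}{2\pi}\big(\frac{\sin(\delta t/2)}{\delta t/2}\big)^2$ be the Fej\'er kernel. Its Fourier transform is $(1-|\xi|/\delta)_+$. With $\psi_\delta(t)=\delta\psi(\delta t)$, we have
\[
\int\chi=1,\qquad 0\le\chi\le\delta,\qquad \|\chi\|_{L^2}^2\le\delta,\qquad \|\chi'\|_{L^2}^2\le\delta^3,\qquad \chi'=\delta\,\psi_\delta*\chi ,
\]
and $\chi(t)\ge\delta/8$ for $|t|\le1/\delta$. In Steps 1--3 we assume that $\|x^0\|\ge b$. We write $x(t)=S(t)x^0$, $v=-\dot x$ and
\[
T:=\frac{\|x^0\|^2}{\eta ab}\ge\frac1\delta .
\]

\noindent\emph{Step 1: Windowed Fourier transforms are ellipses.} For $t,\omega\in\R$, let
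\begin{gather*}
U(t,\omega):=\int_0^T\chi(t-s)e^{-i\omega s}x(s)\dd s,\qquad V(t,\omega):=\int_0^T\chi(t-s)e^{-i\omega s}v(s)\dd s,\\
d(t):=\int_0^T\chi(t-s)\langle x(s),v(s)\rangle\dd s,\qquad Y(t):=\max_{0\le\omega\le R}\|U(t,\omega)\| .
\end{gather*}
The function $Y$ is continuous and integrable, and the power balance gives $\int_\R d(t)\dd t\le\frac12\|x^0\|^2$. Integration by parts yields
\begin{equation}\label{eq:parts}
V+i\omega U=-\partial_tU+\chi(t)x^0-\chi(t-T)e^{-i\omega T}x(T),
\end{equation}
where $\partial_tU(\cdot,\omega)=\delta\,\psi_\delta*U(\cdot,\omega)$.

Fix $t\in\R$ and $\omega\in(0,R]$. We apply Lemma~\ref{lem:jensen} on $[0,T]$ with the weights $\frac12\chi(t-s)(1+\cos\omega(\tau-s))$, $\tau\in\R$. This shows that
\[
(z_0,z_1,w_0,w_1)=\tfrac12\big(U(t,0),U(t,\omega),V(t,0),V(t,\omega)\big)
\]
defines an $\omega$-ellipse with loss $d(t)$. By \eqref{eq:parts}, its defect is at most
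\[
\delta(|\psi_\delta|*Y)(t)+\|x^0\|\big(\chi(t)+\chi(t-T)\big).
\]
Lemma~\ref{lem:key}(a), followed by the supremum over $\omega$, therefore gives
\begin{equation}\label{eq:Y}
Y(t)\le4b+(k*Y)(t)+\frac{6d(t)}a+\frac{8b\|x^0\|}{a}\big(\chi(t)+\chi(t-T)\big),
\end{equation}
where $k:=8\eta|\psi_\delta|$ satisfies $\int k\le\frac12$.

\smallskip
\noindent\emph{Step 2: A time at which all bands are small.} Let $W:=(Y-8b)_+$. Since $k*Y\le4b+k*W$, inequality \eqref{eq:Y} implies
\[
W(t)\le(k*W)(t)+\frac{6d(t)}a+\frac{8b\|x^0\|}{a}\big(\chi(t)+\chi(t-T)\big).
\]
We integrate over $\R$ and use $b\le\|x^0\|$ to obtain
\[
\int_\R W\le\frac{6\|x^0\|^2+32b\|x^0\|}{a}\le\frac{38\|x^0\|^2}{a}\le bT .
\]
Thus there is $t_*\in[0,T]$ with $W(t_*)\le b$. As $x$ is real, it follows that $\|U(t_*,\omega)\|\le9b$ for all $|\omega|\le R$.

\smallskip
\noindent\emph{Step 3: Recovering the energy.} The set of $s\in[0,T]$ with $|t_*-s|\le1/\delta$ has measure at least $1/\delta$, and $\|x\|$ is non-increasing. By Plancherel's theorem,
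\[
\frac{\delta}{64}\|x(T)\|^2\le\int_0^T\chi(t_*-s)^2\|x(s)\|^2\dd s=\frac1{2\pi}\int_\R\|U(t_*,\omega)\|^2\dd\omega .
\]
By Step 2, the frequencies $|\omega|\le R$ contribute at most $26Rb^2$. For the others, \eqref{eq:parts} gives
\[
\|U\|^2\le3\omega^{-2}\big(\|V\|^2+\|\partial_tU\|^2+4\delta^2\|x^0\|^2\big).
\]
Using Plancherel's theorem for $V$ and $\partial_tU$, we bound their contribution by
\[
\frac{3\delta|M(x^0)|^2}{R^2}+\Big(\frac{3\delta^3}{R^2}+\frac{4\delta^2}{R}\Big)\|x^0\|^2\le\frac{3\delta|M(x^0)|^2}{R^2}+7\eta\delta\|x^0\|^2 .
\]
With $C_1:=1664/\eta$, we conclude that
\begin{equation}\label{eq:onestep}
\|x(T)\|^2\le C_1\Phi+\tfrac14\|x^0\|^2 .
\end{equation}

\noindent\emph{Step 4: Iteration.} If $\|x^0\|^2>4C_1\Phi$, then $\|x^0\|\ge b$, and \eqref{eq:onestep} shows that $\|x\|^2$ is at least halved within the time $\|x^0\|^2/(\eta ab)$. Since $|M(x(t))|$ is non-increasing, we may repeat this until $\|x\|^2\le4C_1\Phi$. The total time is at most $2\|x^0\|^2/(\eta ab)$. This proves \eqref{eq:main} with $C_0=4C_1$.
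\end{proof}

\noindent\textbf{Algebraic rates.} We call \eqref{eq:free} \emph{semi-uniformly stable} if $S(t)x^0\to0$ uniformly on each set $\{\|x^0\|_M\le\varrho\}$. By contractivity, all solutions starting in $\overline{D(M)}$ then converge to zero, so the origin is globally asymptotically stable. We say that \eqref{eq:free} \emph{decays with exponent $\beta>0$} if for each $\varrho>0$ there is $C_\varrho$ with
\[
\|S(t)x^0\|\le C_\varrho\,t^{-\beta}\qquad\text{for all } t>0 \text{ and } \|x^0\|_M\le\varrho .
\]

\begin{cor}\label{cor:iterate}
Assume that for all large $R$ there are $a_R,b_R>0$ with
\[
G(R,a_R)\le b_R,\qquad a_R\le Rb_R,\qquad b_R^3/a_R=O(R^{-3}).
\]
Then \eqref{eq:free} is semi-uniformly stable. If in addition $1/(a_Rb_R)=O(R^{2+1/\beta})$ for some $\beta>0$, then it decays with exponent $\beta$.
\end{cor}
\begin{proof}
Let $\|x^0\|_M\le\varrho$. The right-hand side of \eqref{eq:main} is at most $C'R^{-2}$, with $C'$ independent of $R$ and $x^0$. This proves the first claim. For the second, put $R_j=2^jR_0$ with $R_0$ large. The level $\|x\|^2\le C'R_0^{-2}$ is reached in a time independent of $x^0$. By Theorem~\ref{thm:main}, passing from the level $C'R_{j-1}^{-2}$ to $C'R_j^{-2}$ takes at most the time
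\[
\frac{4C_0C'R_j^{-2}}{a_{R_j}b_{R_j}}=O(R_j^{1/\beta}).
\]
Summing these times, we get $\|x(t)\|^2\le C'R_j^{-2}$ for $t\ge C''R_j^{1/\beta}$ and all $j$, which implies the claim.
\end{proof}

\begin{thm}\label{thm:rate}
Let $M$ be of type $(\alpha,\gamma)$ with $\alpha\ge0$ and $\frac13<\gamma\le1$. Then \eqref{eq:free} decays with exponent
\[
\beta(\alpha,\gamma):=\frac{3\gamma-1}{4\alpha\gamma+5-3\gamma}.
\]
\end{thm}
\begin{proof}
Put $s=R^{-(3+\alpha)/(3\gamma-1)}$, $a_R=R^{-\alpha}s$ and $b_R=Ks^\gamma$. For large $R$ we have $G(R,a_R)\le b_R$ and $a_R\le b_R$. Moreover,
\[
\frac{b_R^3}{a_R}=K^3R^\alpha s^{3\gamma-1}=K^3R^{-3},\qquad \frac{K}{a_Rb_R}=R^\alpha s^{-1-\gamma}=R^{2+1/\beta(\alpha,\gamma)} .
\]
Hence Corollary~\ref{cor:iterate} applies.
\end{proof}

\noindent\textbf{Responses that are linear in the amplitude.} In this case the frequency-domain condition is also necessary for a corresponding decay estimate. This yields the nonlinear counterparts of \cite{BD} and \cite{BT}.

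\begin{thm}\label{thm:equiv}
The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] There is a function $m$ with $m(t)\to0$ as $t\to\infty$ such that $\|S(t)x^0\|\le m(t)\|x^0\|_M$ for all $t\ge0$ and all $x^0\in D(M)$ with $\|x^0\|\le1$.
\item[\rm(ii)] There is a non-decreasing function $K:[1,\infty)\to[1,\infty)$ such that $G(R,a)\le K(R)a$ whenever $K(R)a\le1$.
\end{itemize}
If {\rm(i)} holds with $m(t)=O(t^{-1/\alpha})$, $\alpha>0$, then {\rm(ii)} holds with $K(R)=O(R^\alpha)$. If {\rm(ii)} holds with $K(R)=O(R^\alpha)$, $\alpha\ge0$, then {\rm(i)} holds with $m(t)=O(t^{-1/(2\alpha+1)})$.
\end{thm}
\begin{proof}
Assume (ii). Let $\varrho=\|x^0\|_M$ and $R\ge1$, and let $r\in(0,1]$ be the norm of the solution at some time. We apply Theorem~\ref{thm:main} from that time on, with $b^2=r^2/(8C_0RK(R))$ and $a=b/K(R)$. After the additional time $8C_0^2RK(R)^2$, we have
\[
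\|x\|^2\le\tfrac18r^2+C_0\varrho^2R^{-2}.
\]
Using $R=2,4,\dots,2^j$ in turn, we obtain by induction
\[
\|x(t)\|^2\le2C_0\,4^{-j}\varrho^2\qquad\text{for } t\ge16C_0^2\,2^jK(2^j)^2 .
\]
This proves (i), together with the stated rate.

Assume (i). Choose a non-decreasing function $T(R)\ge1$ with $m(T(R))<1/(96R)$, and set $K=144T$. If $m(t)=O(t^{-1/\alpha})$, we can take $T(R)=O(R^\alpha)$. Suppose that $K(R)a\le1$ and $\Gamma(\omega,a)>K(R)a$ for some $\omega\le R$. Write $T=T(R)$ and take the ellipse from Lemma~\ref{lem:key}(b) with $\zeta=72Ta\le1$. After a time shift, $\|z(0)\|^2\ge\zeta^2/3$.

Define $(x^0,v^0)\in M$ by $v^0=24R(z(0)-x^0)$. Then $\|x^0\|\le\zeta$, and $F_M(z(0),w(0))\le2a\zeta$ gives
\[
24R\|z(0)-x^0\|^2\le2a\zeta+\zeta\|w(0)\|\le3a\zeta+R\zeta^2\le2R\zeta^2 .
\]
Hence $\|z(0)-x^0\|^2\le\zeta^2/12$ and $\|x^0\|_M\le8R\zeta$. Let $x(t)=S(t)x^0$, $v=-\dot x$ and $H=\frac12\|x\|^2-\langle z,x\rangle$. Then
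\begin{align*}
H(0)&=\tfrac12\|x^0-z(0)\|^2-\tfrac12\|z(0)\|^2\le-\zeta^2/8,\\
\dot H&=\big(\langle z,v\rangle+\langle x,w\rangle-\langle x,v\rangle\big)-\langle x,\dot z+w\rangle\le3a\zeta .
\end{align*}
It follows that $H(T)\le-\zeta^2/12$, and so $\|x(T)\|\ge\zeta/12$. This contradicts $\|x(T)\|\le8R\zeta\,m(T)<\zeta/12$.
\end{proof}

\section{Optimality of the exponents}\label{sec:optimal}
\noindent The exponent $1/(2\alpha+1)$ is smaller than the linear exponent $1/\alpha$. We show that this loss cannot be avoided. The examples are families of oscillators in which only those of largest amplitude are damped. A sinusoid excites few oscillators and meets strong damping. A free motion can spread its energy over all of them and decays slowly.

Let $R\ge1$, $b>0$, $0<\delta\le1$, $n=\lfloor R/\delta\rfloor$ and $\omega_j=2R+j\delta$ for $j=1,\dots,n$. For $y=(y^1,\dots,y^n)\in(\R^2)^n$ or $(\C^2)^n$, we write $|y|_\infty=\max_j|y^j|$ and $|y|_1=\sum_j|y^j|$. On the Euclidean space $(\R^2)^n$, we define
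\[
\varphi(y):=\begin{cases}\frac\delta2|y|_\infty^2,&|y|_\infty\le b,\\ \infty,&\text{otherwise,}\end{cases}\qquad N:=I-(I+\partial\varphi)^{-1},\qquad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
and
\begin{equation}\label{eq:block}
M:=\operatorname{diag}(\omega_1J,\dots,\omega_nJ)+N .
\end{equation}
The map $N$ is a Yosida approximation of $\partial\varphi$. It is thus $1$-Lipschitz and the gradient of a convex function. We have $r\in\partial\varphi(y)$ if and only if $|y|_\infty\le b$ and
\begin{equation}\label{eq:subdiff}
\langle y,r\rangle=|y|_\infty|r|_1,\qquad |r|_1\ge\delta|y|_\infty\ \text{ with equality if } |y|_\infty<b .
\end{equation}

\begin{lem}\label{lem:block}
Let $M$ be given by \eqref{eq:block}.
\begin{itemize}
\item[\rm(a)] For all $\omega\ge0$, $\eps>0$, $\|g\|\le a$ and $\frac13\le\gamma\le1$, the response satisfies
\[
\|p_1\|\le11b\Big(\frac a{\delta b}\Big)^\gamma+2a .
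\]
If $\dist(\omega,[2R,3R])\ge1$, then $\|p_1\|\le3a$.
\item[\rm(b)] If all components of $x^0$ have the same length, which is at most $b$, then $\|S(t)x^0\|\ge e^{-2\delta^2t/R}\|x^0\|$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $s=\|p_1\|$, $r=N(p)$ and $y=p-r$, so that $r\in\partial\varphi(y)$. For $\omega>0$, the power balance reads
\[
\av\big(|y|_\infty|r|_1+\|r\|^2\big)\le\tfrac12as .
\]
By \eqref{eq:subdiff}, the functions $|y(t)|_\infty$ and $|r(t)|_1$ are similarly ordered. Chebyshev's integral inequality therefore gives
\[
|y_1|_\infty|r_1|_1\le4\av|y|_\infty\cdot\av|r|_1\le4\av(|y|_\infty|r|_1).
\]
Together with \eqref{eq:fourier} and \eqref{eq:subdiff}, this yields
\begin{equation}\label{eq:three}
\|r_1\|^2+|y_1|_\infty|r_1|_1\le2as,\qquad \|r_1\|^2\le as,\qquad |y_1|_\infty^2\le\min\{2b^2,as/\delta\}.
\end{equation}
For $\omega=0$, these bounds follow directly from $|y|_\infty|r|_1+\|r\|^2\le as$.

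The first harmonics satisfy $(\eps+i\omega+\omega_jJ)p_1^j=g^j-r_1^j$, so $|\omega-\omega_j||p_1^j|\le|g^j|+|r_1^j|$. We multiply by $|p_1^j|$, sum over $j$ and use \eqref{eq:three} to get
\begin{equation}\label{eq:moment}
\sum_j|\omega-\omega_j|\,|p_1^j|^2\le3as .
\end{equation}
This proves the second assertion of (a). For $\Delta\ge\delta$, at most $3\Delta/\delta$ indices satisfy $|\omega-\omega_j|<\Delta$. We estimate these by \eqref{eq:three} and the remaining ones by \eqref{eq:moment}, which gives
\[
s^2\le\frac{3as}\Delta+2as+\frac{6\Delta}\delta\min\Big\{2b^2,\frac{as}\delta\Big\}.
\]
Let $\Lambda=a/(\delta b)$. If $\Lambda\le1$, the choice $\Delta=\delta$ gives $s\le11b\Lambda$. If $\Lambda\ge1$, the choice $\Delta=\delta\Lambda^{2/3}$ gives $s\le7b\Lambda^{1/3}+2a$. In both cases $s\le11b\Lambda^\gamma+2a$.

(b) If all components of $y$ have the same length, at most $b$, then $\frac\delta ny\in\partial\varphi(y)$ by \eqref{eq:subdiff}. Hence $N(x)=\frac{\delta}{n+\delta}x$ for every $x$ of this form. The solution thus has the components $e^{-\delta t/(n+\delta)}e^{-t\omega_jJ}(x^0)^j$, and the claim follows from $n\ge R/(2\delta)$.
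\end{proof}

\begin{thm}\label{thm:sharp}
In both of the following statements, $M$ can be chosen as the sum of a skew-adjoint operator and a $1$-Lipschitz gradient of a convex function.
\begin{itemize}
\item[\rm(a)] Let $\alpha\ge0$, $\frac13<\gamma\le1$ and $\beta=\beta(\alpha,\gamma)$. There are $M$ of type $(\alpha,\gamma)$ and $c>0$ such that
\[
\sup_{\|x^0\|_M\le1}\|S(t)x^0\|\ge c\,t^{-\beta}\qquad\text{for all } t\ge1 .
\]
Moreover, some $x^0\in D(M)$ satisfies $\limsup_{t\to\infty}t^\beta(\log t)\|S(t)x^0\|>0$.
\item[\rm(b)] There is $M$ of type $(0,\frac13)$ that has a nonzero strong solution of constant norm.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $M$ be the orthogonal sum over $k\ge1$ of the operators \eqref{eq:block} with
\[
R_k=4^k,\qquad b_k=R_k^{-\gamma(3+\alpha)/(3\gamma-1)},\qquad \delta_k=R_k^3b_k^2=R_k^{-(3-3\gamma+2\alpha\gamma)/(3\gamma-1)}\le1 .
\]
These parameters satisfy $\delta_kb_k=R_k^{-\alpha}b_k^{1/\gamma}$ and $R_k/\delta_k^2=R_k^{1/\beta}$.

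The response decouples into the responses of the blocks. Let $\omega\le R$ and $\|g\|\le a$. By Lemma~\ref{lem:block}(a), applied to each component of $g$, the blocks with $\dist(\omega,[2R_k,3R_k])\ge1$ together contribute at most $3a$ to $\|p_1\|$. There is at most one other block. It has $R_k\le R$ and contributes at most $11(R_k^\alpha a)^\gamma+2a$. Hence $G(R,a)\le16(R^\alpha a)^\gamma$ for $R\ge1$ and $R^\alpha a\le1$.

Let $e_k$ be a vector in the $k$-th block whose components all have length $b_k$. Then $1/(2R_k)\le\|e_k\|\le1/R_k$ and $\|e_k\|_M\le4$. Given $t\ge1$, let $k$ be the smallest index with $R_k\ge t^\beta$. Then $R_k\le4t^\beta$, and Lemma~\ref{lem:block}(b) gives
\[
\|S(t)(e_k/4)\|\ge\frac{e^{-2}}{8R_k}\ge\frac{e^{-2}}{32}\,t^{-\beta}.
\]
For the last assertion, apply the same lemma to the components of $x^0=\sum_ke_k/k\in D(M)$ at the times $t=R_k^{1/\beta}$.

(b) Let $X=L^2((1,2),\R^2)$ and $M(x)(\xi)=\xi Jx(\xi)+x(\xi)-\Pi(x(\xi))$, where $\Pi$ is the projection onto the closed unit disc. This is a continuum of oscillators whose dampers have a dead zone. Every solution with $\|x^0\|_{L^\infty}\le1$ has constant norm.

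We estimate the response as in Lemma~\ref{lem:block}, with $y=\Pi(p)$, $r=p-y$, $s=\|p_1\|$ and integrals in place of sums. Now $|y|_\infty\le1$ and $\langle y,r\rangle=|r|_1$. Thus the first two bounds in \eqref{eq:three} hold, and $|y_1|_\infty^2\le2$. As in \eqref{eq:moment}, we get $\int_1^2|\omega-\xi||p_1(\xi)|^2\dd\xi\le3as$, and therefore
\[
s^2\le3as/\Delta+2as+8\Delta\qquad\text{for all }\Delta>0.
\]
The choice $\Delta=a^{2/3}$ gives $s\le8a^{1/3}$ for $a\le1$.
\end{proof}

\noindent For $(\alpha,\gamma)=(0,1)$, the response is bounded by a multiple of the amplitude uniformly over all frequencies, and yet the decay is only of order $1/t$. The Gearhart--Pr\"uss theorem therefore does not extend to monotone systems in Hilbert spaces.

\section{Control-by-interconnection without coercivity}\label{sec:cbi}
\noindent We now apply the above results to the interconnection proposed in \cite{GS}. The plant is a maximally monotone pH system
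\[
\dot x_p\in-M_p(x_p)+B_pu_p,\qquad y_p=B_p^*x_p,\qquad 0\in M_p(0),
\]
on a Hilbert space $X_p$, with a linear map $B_p:\R^m\to X_p$. The controller is derived from the problem
\[
\min\int_0^{t_f}\ell(x(\tau))+\frac\kappa2|u(\tau)|^2\dd\tau\quad\text{s.t.}\quad x'=Ax+Bu,\quad x(0)=u_{\mathrm{opt}},\quad u(\tau)\in\mathbb U ,
\]
where the prime denotes the derivative in $\tau$. Throughout this section we assume the following.
\begin{itemize}
\item[\rm(i)] $t_f,\kappa>0$, $A\in\R^{n\times n}$, and $B\in\R^{n\times m}$ is injective.
\item[\rm(ii)] $\mathbb U\subseteq\R^m$ is closed and convex with $0\in\mathbb U$.
\item[\rm(iii)] $\ell$ is convex and differentiable, $\nabla\ell$ is globally Lipschitz, $\nabla\ell(0)=0$, and $\langle\nabla\ell(x),x\rangle\ge c_\ell|x|^2$ for some $c_\ell>0$ and all $x$.
\end{itemize}
No relation between the model $(A,B)$ and the plant is required. Let $\lambda$ and $\mu$ be the multipliers of the differential equation and of the initial condition. We couple the primal-dual dynamics to the plant by $u_{\mathrm{opt}}=\kappa^{-1}By_p$ and $u_p=-\kappa^{-1}B^\top\mu$, which gives
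\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x_p&\in-M_p(x_p)-\kappa^{-1}B_pB^\top\mu,\\
\dot x&=-\nabla\ell(x)-\lambda'-A^\top\lambda, &\qquad \dot u&\in-\kappa u-N_{\mathbb U}(u)-B^\top\lambda,\\
\dot\lambda&=-x'+Ax+Bu, &\qquad \dot\mu&=-x(0)+\kappa^{-1}By_p .
\end{aligned}
\end{equation}
Here $N_{\mathbb U}$ is the pointwise normal cone, and $x,u,\lambda$ evolve in $L^2$-spaces over $[0,t_f]$. The domain conditions are $x,\lambda\in H^1$, $\lambda(0)=\mu$ and $\lambda(t_f)=0$. For $\mathbb U=\R^m$ and a finite-dimensional plant, this is the scheme of \cite[Section 4]{GS}.

The operator $(x,\lambda,\mu)\mapsto(\lambda',x',x(0))$ with this domain is skew-adjoint, by the formula for the adjoint in \cite[Appendix A]{GS}. The operator $M_{\mathrm{cl}}$ governing \eqref{eq:loop} is the orthogonal sum of this operator, $M_p$ and $N_{\mathbb U}$, plus a Lipschitz monotone map. Hence $M_{\mathrm{cl}}$ is maximally monotone. We compare its frequency response $G_{\mathrm{cl}}$ with the frequency response $G_{\mathrm d}$ of the damped plant
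\[
M_{\mathrm d}:=M_p+B_pB_p^* .
\]
The comparison rests on an estimate for the optimizer that is uniform in the frequency.

\begin{lem}\label{lem:trace}
There is $C>0$, depending only on $A$ and $t_f$, such that for all $\sigma\in\C$ with $0\le\re\sigma\le1$ and all $x,\lambda\in H^1([0,t_f],\C^n)$ with $\lambda(t_f)=0$,
\[
\|x\|_{L^\infty}+\|\lambda\|_{L^\infty}\le C\big(\|x\|_{L^2}+\|x'-Ax+\sigma\lambda\|_{L^2}+\|\lambda'+A^\top\lambda+\sigma x\|_{L^2}\big).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{prop}\label{prop:compare}
There is $C\ge1$ such that, for all $R\ge1$ and $a>0$,
\[
G_{\mathrm{cl}}(R,a)\le C\big(a+G_{\mathrm d}(R,CR^2a)\big).
\]
\end{prop}
\begin{proof}
Let $p=(x_p,x,u,\lambda,\mu)$ be the response of $M_{\mathrm{cl}}$ to $g$, where $\|g\|\le a$, $\omega\le R$ and $\eps\le1$. Put $s=\|p_1\|$ and $\nu^2=as+a^2$. All constants below are independent of $R,\omega,\eps,a$ and $g$. With $f_p$ denoting the plant component of the forcing, we have
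\[
q_p:=f_p-\dot x_p-\eps x_p+B_pu_p\in M_p(x_p).
\]
The skew-symmetric terms cancel in the power balance, so
\[
\av\big(\langle x_p,q_p\rangle+c_\ell\|x\|^2+\kappa\|u\|^2\big)\le as .
\]
Let a hat denote either the mean, with $\sigma=\eps$, or the first harmonic, with $\sigma=\eps+i\omega$. Then $\hat x$, $\hat u$ and $\widehat{\nabla\ell(x)}$ are $O(\nu)$ in $L^2$. The skew-adjoint part of $M_{\mathrm{cl}}$ is closed and thus commutes with averaging. Hence $(\hat x,\hat\lambda,\hat\mu)$ satisfies the domain conditions, and
\[
\hat x'-A\hat x+\sigma\hat\lambda=O(\nu),\qquad \hat\lambda'+A^\top\hat\lambda+\sigma\hat x=O(\nu),\qquad \kappa^{-1}B\hat y_p=\hat x(0)+\sigma\hat\mu+O(a).
\]
By Lemma~\ref{lem:trace} and the injectivity of $B$,
\begin{equation}\label{eq:ports}
\|\hat\lambda\|+|\hat\mu|+|\hat u_p|=O(\nu),\qquad |\hat y_p|=O(R\nu),\qquad s\le\|(x_p)_1\|+O(\nu).
\end{equation}

We now average $x_p$, $q_p$ and $u_p$ as in \eqref{eq:filter} with $\vartheta=1$, and call the resulting curves $z$, $w$ and $\tilde u$. For $\omega=0$, no averaging is needed. Lemma~\ref{lem:jensen} gives $F_{M_p}(z,w)\le2as$. Therefore, by \eqref{eq:ports},
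\begin{align*}
F_{M_{\mathrm d}}(z,w-B_p\tilde u)&\le F_{M_p}(z,w)+\sup_{h\in X_p}\big(\langle B_p^*z-\tilde u,B_p^*h\rangle-|B_p^*h|^2\big)\\
&\le2as+\tfrac14|B_p^*z-\tilde u|^2\le C_2R^2\nu^2
\end{align*}
for some $C_2\ge1$. Thus $(z,w-B_p\tilde u)$ is an $\omega$-ellipse for $M_{\mathrm d}$ with loss $C_2R^2\nu^2$. Its size is $Z\ge\frac12\|(x_p)_1\|$, and its defect is at most $a+\eps Z$.

Let $a'=24C_2R^2a$. We may assume that $b:=G_{\mathrm d}(R,a')$ is finite. Lemma~\ref{lem:key}(a) at the amplitude $a'$ yields
\[
Z\le\tfrac18(s+a)+6b+4b\eps Z/a' .
\]
For small $\eps$, this implies $Z\le\frac14(s+a)+12b$. By \eqref{eq:ports}, we get $s\le\frac12(s+a)+24b+O(\nu)$. Young's inequality now gives $s=O(a+b)$.
\end{proof}

\begin{thm}\label{thm:loop}
Let assumptions {\rm(i)--(iii)} hold.
\begin{itemize}
\item[\rm(a)] If $M_{\mathrm d}$ is of type $(\alpha,\gamma)$ with $\frac13<\gamma\le1$, then \eqref{eq:loop} decays with exponent $\beta(\alpha+2,\gamma)$.
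\item[\rm(b)] Let $L_p$ be a linear m-accretive operator such that, for some $\theta>0$,
\[
\dist(L_ph,M_p(h))=O\big(\|h\|_{L_p}^{1+\theta}\big)\qquad\text{as }\|h\|_{L_p}\to0 .
\]
Assume that $L_{\mathrm d}=L_p+B_pB_p^*$ has no spectrum on $i\R$, and that $\|(i\omega+L_{\mathrm d})^{-1}\|=O(|\omega|^\alpha)$ as $|\omega|\to\infty$ for some $\alpha\ge0$. Then \eqref{eq:loop} decays with the exponent $\beta$ given by
\[
1/\beta=\max\big\{2\alpha+5,\ \alpha+2+2(1+\alpha)/\theta\big\}.
\]
\end{itemize}
In both cases, the origin is globally asymptotically stable for the plant and the optimizer together.
\end{thm}
\begin{proof}
(a) By Proposition~\ref{prop:compare}, $M_{\mathrm{cl}}$ is of type $(\alpha+2,\gamma)$, so Theorem~\ref{thm:rate} applies.

(b) The graph norms of $L_p$ and $L_{\mathrm d}$ are equivalent. We use Proposition~\ref{prop:linear} for $M_{\mathrm d}$ and $L_{\mathrm d}$, with $K$ a constant multiple of $R^\alpha$. Its smallness condition holds for $a\le cR^{-(1+\alpha)(1+1/\theta)}$ with some $c>0$. By Proposition~\ref{prop:compare}, there are $C'\ge1$ and $c'>0$ such that
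\[
G_{\mathrm{cl}}(R,a)\le C'R^{\alpha+2}a\qquad\text{for } R\ge1,\quad a\le c'R^{-2-(1+\alpha)(1+1/\theta)} .
\]
Put $k=\max\{(3\alpha+9)/2,\ 2+(1+\alpha)(1+1/\theta)\}$, $a_R=c'R^{-k}$ and $b_R=C'R^{\alpha+2}a_R$. Then $b_R^3/a_R=O(R^{-3})$ and $1/(a_Rb_R)=O(R^{2k-\alpha-2})$. Corollary~\ref{cor:iterate} gives the claim with $1/\beta=2k-\alpha-4$.
\end{proof}

\noindent As an example, consider the string
\[
w_{tt}=w_{\xi\xi}-\phi(w_t)+(1-\xi)u_p,\qquad w(t,0)=w(t,1)=0,\qquad y_p=\int_0^1(1-\xi)w_t\dd\xi,
\]
on $X_p=H_0^1(0,1)\times L^2(0,1)$. Let $\phi$ be continuous and non-decreasing with $\phi(s)=O(|s|^3)$ as $s\to0$. It may vanish identically, have a dead zone, or grow arbitrarily fast. The linearization is the undamped string, and $\theta=2$. The sine coefficients of $1-\xi$ are of order $1/j$, so the resolvent condition holds with $\alpha=2$, see \cite{CPSST} and \cite[proof of Proposition 3.1]{PS}. Hence all strong solutions of the closed loop are $O(t^{-1/9})$, for every horizon, model and cost satisfying (i)--(iii).

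Two limitations should be noted. The exponents in Theorem~\ref{thm:loop} come from a worst-case theory, and we do not claim that they are optimal for \eqref{eq:loop}. Additional structure can give faster rates, as in \cite{PS}. Furthermore, the set $\mathbb U$ restricts only the predicted control, since the applied input $u_p$ is defined through the multiplier as in \cite{GS}.

\section{Conclusions}
\noindent The first harmonic of the response to small sinusoids controls the global decay of maximally monotone pH systems in Hilbert spaces. For power-law response bounds with amplitude exponent above $1/3$, we determined the optimal worst-case decay exponent, and we showed that convergence can fail at $1/3$. Response bounds that are linear in the amplitude are equivalent to a decay estimate proportional to the graph norm. Replacing collocated damping by the optimizer dynamics costs at most two powers of the frequency. This yields global algebraic rates for optimization-based control of non-coercive plants that satisfy the frequency-domain conditions of Theorem~\ref{thm:loop}.

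\appendix
\section{Proof of Lemma~\ref{lem:trace}}\label{sec:appendix}
\noindent Write $h=x'-Ax+\sigma\lambda$, $k=\lambda'+A^\top\lambda+\sigma x$ and $\nu=\|x\|_{L^2}+\|h\|_{L^2}+\|k\|_{L^2}$. All constants depend only on $A$ and $t_f$.

\smallskip
\noindent\emph{Step 1: Reduction to an $L^2$-bound for $\lambda$.} Let $e=|x|^2+|\lambda|^2$. The terms of $e'$ that contain $\sigma$ add up to $-4\re\sigma\cdot\re(\lambda^*x)$, so the imaginary part of $\sigma$ drops out. Thus $|e'|\le C_3e+|h|^2+|k|^2$. Gronwall's lemma, applied in both directions from a minimum point of $e$, gives
\begin{equation}\label{eq:maxe}
\max e\le C_4\big(\|\lambda\|_{L^2}^2+\nu^2\big).
\end{equation}

\noindent\emph{Step 2: The $L^2$-bound.} The terms containing $A$ cancel in
\[
(\lambda^*x)'=-\sigma|\lambda|^2-\overline\sigma|x|^2+\lambda^*h+k^*x .
\]
We integrate over $[0,t_f]$ and estimate the boundary term by \eqref{eq:maxe}. For some $C_5\ge1$, this gives
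\[
|\sigma|\,\|\lambda\|_{L^2}^2\le|\sigma|\,\nu^2+C_5\big(\|\lambda\|_{L^2}^2+\nu^2\big).
\]
If $|\sigma|\ge2C_5$, then $\|\lambda\|_{L^2}^2\le3\nu^2$. If $|\sigma|\le2C_5$, then the terminal value problem $\lambda'=-A^\top\lambda-\sigma x+k$, $\lambda(t_f)=0$, gives $\|\lambda\|_{L^2}\le C_6\nu$. In both cases, \eqref{eq:maxe} proves the lemma. \qed

\end{document}
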